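\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bM}{\mathbf M}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title{Tight Update Time Bounds for Dynamic Nearest Neighborhoods
and Graph Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic graph regression, every node of a changing graph contributes
one row to a least squares problem. We consider rows that are computed
from the $d$ nearest nodes, and we determine the optimal update time up
to a fixed polynomial in $d$.

On undirected unweighted graphs, this time is independent of the size
and the degrees of the graph, and it is quasi-polynomial:
$2^{\frac12\log_2^2(d/\log_2 d)}\,d^{\pm O(1)}$. If the chosen nodes may
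be too far by a fixed factor $1+\eta\le2$, called the stretch, it becomes
$d^{\log_2(1/\eta)\pm O(1)}$. On weighted graphs, any fixed stretch above
$2$ allows update time polynomial in $d$, up to logarithmic factors,
whereas any stretch below $2$ requires linear time. On directed graphs,
every stretch requires linear time. Our algorithms are deterministic,
have worst-case bounds, and maintain all the neighborhoods together with
the exact regression solution. The lower bounds are unconditional for
algorithms that store the neighborhoods or that access the rows through
a black-box feature map. Under the online matrix-vector conjecture, the
two unweighted exponents are asymptotically optimal for all algorithms,
even when a row merely lists the attributes of the nearest nodes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Given a matrix $\bM\in\mathbb R^{n\times d}$ and a vector
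$\bb\in\mathbb R^n$ of measured values, {\em linear regression} asks for
\[
\operatorname{argmin}_{\bx}\|\bM\bx-\bb\|_2 .
\]
In {\em graph regression}, the rows correspond to the nodes of a graph,
and each row describes the surroundings of its node. For instance, one
may wish to predict the score of a member of a social network from the
attributes of the $d$ closest members. When the graph is {\em dynamic},
one edge insertion or deletion may alter many rows. A single altered row
is easy to absorb through the normal equations. The cost of the problem
therefore depends on how far an update spreads through the embedding.

Chehreghani~\cite{source} asked for sublinear update time on general
graphs, with no bound on the degrees. He proposed the
{\em $d$-nearest neighborhood} embedding, in which row $v$ lists the $d$
nodes closest to $v$. He stated that an update changes $O(d^d)$ rows, and
used sketching to obtain randomized approximation algorithms for
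constant $d$. This bound is sublinear only for
$d=O(\log n/\log\log n)$. Moreover, it needs a rule for ties, which
\cite{source} breaks arbitrarily. In a star, the leaves may all list one
particular leaf, and then deleting one edge changes a linear number of
rows, already for $d=2$.

This leaves the basic question open: how large can the neighborhoods be
if updates are to be fast on every graph? We answer it for exact
neighborhoods and for neighborhoods of {\em stretch} $\sigma$, in which
the $i^{th}$ listed node may be $\sigma$ times as far as the $i^{th}$
nearest one. With logarithms to base $2$, put $F_0=1$ and
\begin{equation}
\label{eq:phi}
F_\ell=\Big(\frac d\ell\Big)^{\ell}2^{-\ell(\ell-1)/2},
\qquad
\Phi(d,\eta)=\max_{0\le\ell\le\log(1/\eta)}F_\ell ,
\end{equation}
where $\ell$ is an integer, $0\le\eta\le1$ and $1/0=\infty$. Then
$\Phi(d,0)=d^{(1/2+o(1))\log d}$, and
$\Phi(d,\eta)=\Theta(d^{\lfloor\log(1/\eta)\rfloor})$ for fixed $\eta>0$.
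Our results are as follows.
\begin{itemize}
\item (Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}).
On undirected unweighted graphs, for all $d\ge2$ and $0\le\eta\le1$,
neighborhoods of stretch $1+\eta$ and the exact regression solution on
them can be maintained deterministically in $O(d^{14}\Phi(d,\eta))$
worst-case time. Conversely, storing such neighborhoods requires
$\Omega(d^{-7}\Phi(d,\eta))$ amortized time. The same lower bound holds
for randomized algorithms that only approximate the regression, if rows
are obtained from neighborhoods by a black-box map.

\item (Corollary~\ref{cor:weighted} and Theorem~\ref{thm:lower}).
With edge lengths in $[1,W]$, stretch $2+\eta$ can be maintained in
$O(d^5\eta^{-1}\log(dW)+\log n)$ worst-case time. For the same two kinds
of algorithms, every fixed stretch below $2$ requires $\Omega(n)$ time.
So does every stretch on directed graphs. In particular, the extension
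to directed graphs that \cite{source} describes as straightforward does
not hold.

\item (Theorem~\ref{thm:omv}).
Suppose that a row simply lists the attributes of the nearest nodes.
Under the online matrix-vector conjecture, every algorithm that
approximates this regression within a constant factor needs time
$d^{(1/2-o(1))\log d}$ for exact neighborhoods, and
$d^{\log(1/\eta)-O(1)}$ for fixed stretch $1+\eta$.
\end{itemize}
Thus exact neighborhoods admit sublinear updates up to the sharp
threshold $\log d\sim\sqrt{2\log n}$. Any fixed stretch above $1$ extends
the range to a power of $n$.

The function $\Phi$ arises as follows. Let a node $v$ see a node $w$ at
distance $t$, and consider a breadth-first tree rooted at $w$. Then $v$
also sees everything between depths $j$ and $2j\le t$ below its ancestor
of depth $j$. If $v$ sees only $d$ nodes, the tree can grow by a factor of
about $d/j$ between these depths, and no more. Multiplying over all the
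doublings of the depth gives $\Phi(d,0)$. With stretch $1+\eta$, only the
last $\log(1/\eta)$ doublings matter. To use this, an algorithm must
recognize dense regions without inspecting them from every direction. We
do so by letting shortest-path searches wait in queues: a search that
has to wait takes the sources ahead of it as its neighbors.

Section~\ref{sec:preliminaries} gives the definitions and
Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:counting} contains the counting argument and the
matching construction. Sections~\ref{sec:queues} and~\ref{sec:cyclic}
present the two algorithms, and Section~\ref{sec:lower} the lower
bounds. Section~\ref{sec:discussion} compares the results, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

Unless stated otherwise, $G$ is a simple undirected unweighted graph with
$n$ nodes, and $d\ge2$. The ball $B(v,r)=\{u:\dist(v,u)\le r\}$ includes
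$v$. By $\rho_i(v)$ we denote the distance from $v$ to its $i^{th}$
nearest other node. It is $\infty$ if $v$ reaches fewer than $i$ other
nodes.

An {\em update} inserts or deletes an edge or an isolated node. Inserting
or deleting a node with $c$ edges thus counts as $c+1$ updates. An edge to
be deleted is given by a pointer; otherwise a dictionary adds
$O(\log n)$ time. Arithmetic operations have unit cost.

\begin{definition}
\label{def:list}
Let $\sigma\ge1$. A {\em $\sigma$-list} of $v$ is a sequence
$u_1,\dots,u_k$ of distinct nodes other than $v$ such that
$\dist(v,u_i)\le\sigma\rho_i(v)$ for all $i$. Here $k$ is the minimum of
$d$ and the number of other nodes reachable from $v$. A {\em feature map}
$\phi$ assigns a vector $\phi(v,L)\in\mathbb R^d$ to a node and a list. A
{\em $\sigma$-embedding} is a matrix $\bM$ whose row $v$ is
$\phi(v,L(v))$, for some $\sigma$-list $L(v)$.
\end{definition}

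A $1$-list consists of the nearest nodes in order of distance. Our upper
bounds hold for every feature map, with $O(d^2)$ time charged for an
evaluation. In the {\em attribute map}, each node $u$ has a fixed number
$a(u)$, and the row is $(a(u_1),\dots,a(u_k),0,\dots,0)$. The embedding
of~\cite{source} is the case $\sigma=1$, $a(u)=u$.

\begin{lemma}
\label{lem:rigid}
Suppose that $|B(v,r)|\le d+1$ and that no distance from $v$ lies in
$(r,\sigma r]$. Then every $\sigma$-list of $v$ begins with the nodes of
$B(v,r)\setminus\{v\}$, in some order. In an unweighted graph with
$\sigma=1+\eta$, the second hypothesis holds for every integer
$r<1/\eta$.
\end{lemma}
\begin{proof}
For $i<|B(v,r)|$ we have $\dist(v,u_i)\le\sigma r$, and hence
$u_i\in B(v,r)$. If $r<1/\eta$, then $(1+\eta)r<r+1$.
\end{proof}

The next lemma is folklore. It takes the place of the sketches
of~\cite{source}.

\begin{lemma}
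\label{lem:normal}
After $K$ rows of $\bM$ and their measured values are inserted, deleted
or changed, the minimum-norm least squares solution $\bM^\dagger\bb$ can
be updated exactly in $O(Kd^2+d^3)$ time.
\end{lemma}
\begin{proof}
Maintain $\bM^*\bM$ and $\bM^*\bb$, where $*$ denotes transposition. Both
are sums over the rows. The vector
$\bM^\dagger\bb=(\bM^*\bM)^\dagger\bM^*\bb$ is obtained from them by
Gaussian elimination.
\end{proof}

\begin{lemma}
\label{lem:phi}
For $\ell\ge1$ we have $F_\ell/F_{\ell-1}\le d/(\ell2^{\ell-1})\le d$.
Moreover,
\[
\log\Phi(d,0)=\tfrac12\log^2(d/\log d)+O(\log d).
\]
\end{lemma}
\begin{proof}
The ratio equals $d(\ell-1)^{\ell-1}/(\ell^\ell2^{\ell-1})$, with $0^0=1$.
Next, let $\lambda=\log(d/\log d)$. For $\ell=\lfloor\lambda\rfloor$ we
have $\log F_\ell\ge\ell\lambda-\ell^2/2\ge(\lambda^2-1)/2$. For
$\ell\ge\frac14\log d$ we have
$\log F_\ell\le\ell(\lambda+\frac52)-\ell^2/2\le\frac12(\lambda+\frac52)^2$.
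For smaller $\ell$ we have $\log F_\ell\le\frac14\log^2d$, which is less
than $\lambda^2/2$ when $d$ is large.
\end{proof}

\section{Related work}
\label{sec:related}

Chehreghani~\cite{theory} gave an exact algorithm for dynamic graph
regression with $O(nd)$ update time, for embeddings that change by
constant rank. His later paper~\cite{source} is our starting point. It
introduced the embedding studied here and the approach of counting the
rows that an update affects. We know of no later improvement of its
$O(d^d)$ count, and of no earlier lower bound. Jiang, Peng and
Weinstein~\cite{jpw} studied the complexity of least squares when the
row updates are given explicitly. Durfee et al.~\cite{dggp} obtained
sublinear update time for Laplacian systems on bounded-degree graphs.

Other work maintains embeddings that are based on diffusion. Bahmani,
Chowdhury and Goel~\cite{bcg} and Jayaram et al.~\cite{jlmos} considered
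PageRank. Banihashem et al.~\cite{gnn} maintain a nonlinear propagation
with degree-normalized error $\epsilon$ in $O(1/\epsilon)$ amortized
time. These algorithms approximate numerical values and do not provide
nearest nodes. Neighborhoods of a fixed size, collected by breadth-first
search, were used for learning on static graphs by Niepert, Ahmed and
Kutzkov~\cite{patchy}.

Har-Peled~\cite{harpeled} described a static algorithm for the $d$
nearest nodes of all nodes. It runs all Dijkstra searches together and
lets only $d$ of them through each node. We borrow this capacity rule in
Section~\ref{sec:queues}. Our searches, however, are admitted in order of
arrival within a distance class, and a blocked search halts entirely.
This prevents an update from cascading. Yiu et al.~\cite{yiu} gave
pruning methods for reverse nearest neighbor queries in graphs.
Fan~\cite{fan} maintains approximate nearest neighbor distances, with few
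changes, for a dynamic point set in a fixed metric.

In Euclidean space, Stone's lemma~\cite{stone} says that a point is among
the $d$ nearest neighbors of $O(d)$ other points, with a constant that
depends on the dimension. Lemma~\ref{lem:count} below plays a similar
role for graphs, without any assumption on dimension.

\section{Counting reverse neighborhoods}
\label{sec:counting}

We first bound the number of nodes whose small balls reach a given node.

\begin{lemma}
\label{lem:count}
Let $1\le s\le t$ be integers, and let $w$ be a node with
$|B(w,s)|\le d$. Put $\ell=\lfloor\log t\rfloor-\lfloor\log s\rfloor$.
Then the set
\[
X=\{v:\dist(v,w)=t,\ |B(v,t)|\le d\}
\]
has at most $d^3F_\ell$ elements.
\end{lemma}
\begin{proof}
Assume that $X$ is nonempty. Fix a breadth-first tree rooted at $w$, and
choose $v\in X$ uniformly at random. For $1\le j\le t$, let $v_j$ be the
ancestor of $v$ at depth $j$, and let $H_j$ be the entropy of $v_j$. A
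node determines its ancestors, so $H_1\le\dots\le H_t=\log|X|$. Also
$H_s\le\log d$, because $v_s\in B(w,s)$.

Let $N_j$ be the number of depth-$j$ nodes in the subtree of
$v_{\lceil j/2\rceil}$, and put $\nu_j=\mathbb E N_j$. Each of these nodes
has distance at most $t+j-2\lceil j/2\rceil\le t$ from $v$. Different
values of $j$ count different nodes, so $\sum_jN_j\le|B(v,t)|\le d$.
Given $v_{\lceil j/2\rceil}$, the node $v_j$ has at most $N_j$ possible
values. By the chain rule and concavity,
\begin{equation}
\label{eq:doubling}
H_j-H_{\lceil j/2\rceil}\le\mathbb E\log N_j\le\log\nu_j,
\qquad
\sum_{j=1}^t\nu_j\le d .
\end{equation}

Let $p=\lfloor\log s\rfloor$ and $q=\lfloor\log t\rfloor$. For
$0\le i\le q$, let $I_i$ be the set of integers in $(2^{i-1},2^i]$. Let
$h_i$ be the average of $H_j$ over $I_i$, and let
$m_i=\sum_{j\in I_i}\nu_j$. For $i\ge1$, the map
$j\mapsto\lceil j/2\rceil$ sends the uniform distribution on $I_i$ to the
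uniform distribution on $I_{i-1}$. Averaging~\eqref{eq:doubling} over
$I_i$ and using concavity again gives
\[
h_i-h_{i-1}\le\log\big(m_i/2^{i-1}\big).
\]
We sum this over the $\ell$ indices $p<i\le q$. The numbers $m_i$ have sum
at most $d$, so their product is at most $(d/\ell)^\ell$. The exponents
$i-1$ have sum at least $\ell(\ell-1)/2$. As $h_p\le H_s\le\log d$, we get
$h_q\le\log(dF_\ell)$. This also holds when $\ell=0$.

Finally, $\lceil t/4\rceil\le\min I_q$. Two more applications
of~\eqref{eq:doubling} yield
\[
\log|X|=H_t\le H_{\lceil t/4\rceil}+2\log d
\le h_q+2\log d\le\log(d^3F_\ell).\qedhere
\]
\end{proof}

The following trees will show that this count is tight up to a
polynomial in $d$.

\begin{definition}
\label{def:tree}
Let $\ell,k\ge1$ be integers, and put $t_i=2^{i+2}-1$. The rooted tree
$T(\ell,k)$ has all its leaves at depth $h=t_\ell$. For $0\le i<\ell$,
every node at depth $t_i$ has $k2^{\ell-1-i}$ children. Every other node
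at depth less than $h$ has one child.
\end{definition}

\begin{lemma}
\label{lem:tree}
The tree $T(\ell,k)$ has $k^\ell2^{\ell(\ell-1)/2}$ leaves. For every
leaf $v$, the ball $B(v,h)$ contains the root, contains no other leaf,
and has at most $m=\ell k2^{\ell+2}$ nodes.
\end{lemma}
\begin{proof}
The number of leaves is the product of the branching numbers. Let
$u\in B(v,h)$ have depth $j\in(t_i,t_{i+1}]$. Suppose that $u$ is not on
the path from the root to $v$. Then the lowest common ancestor of $u$ and
$v$ has some depth $t_{i'}<j$. From $h+j-2t_{i'}\le h$ we get
$j\le2t_{i'}<t_{i'+1}$. Hence $i'=i$, and $u$ is not a leaf.

So in all cases $u$ lies below the ancestor of $v$ at depth $t_i$. That
ancestor has $k2^{\ell-1-i}\cdot2^{i+2}=k2^{\ell+1}$ descendants with
depth in $(t_i,t_{i+1}]$. Adding the four nodes of depth at most $3$, we
obtain $|B(v,h)|\le4+\ell k2^{\ell+1}\le m$.
\end{proof}

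\section{Dynamic graph regression using queues}
\label{sec:queues}

In this section the edges have lengths in $[1,W]$, and $0<\eta\le1$. We
split $[1,dW]$ into $J=O(\eta^{-1}\log(dW))$ {\em classes}, so that two
numbers in one class differ by a factor of at most $1+\eta$. Finding the
class of a number counts as one operation. For unweighted graphs we use
instead the $J=d$ classes $\{1\},\dots,\{d\}$, and everything below holds
with $\eta=0$.

Every node $v$ runs its own Dijkstra search. The search stores its
settled nodes $u_0=v,u_1,\dots,u_i$ and their distances from $v$. A
{\em step} finds an edge from a settled node $y$ to an unsettled node
that minimizes $\dist(v,y)$ plus the length of the edge, and settles the
new node. The search is {\em finished} when $i=d$, or when a step finds
no such edge.

For each node $w$ and each class $c$, there is a queue $Q(w,c)$, stored
as a doubly linked list. When the search of $v$ settles $w=u_i$ with
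$1\le i<d$, we append $v$ to $Q(w,c)$, where $c$ is the class of
$\dist(v,w)$. The search may take its next step only when $v$ is among
the first $d$ members of this queue. It has then {\em passed} $w$. Until
then it {\em waits} at $w$. A search stays in a queue after passing, and
by convention it has passed its own source. During pre-processing, we run
the searches one after another, each until it finishes or waits.

From this state we read off a list $L_0(v)$ and a radius $R(v)$.
\begin{itemize}
\item If the search is finished, then $L_0(v)=(u_1,\dots,u_i)$ and
$R(v)=\rho_d(v)$.
\item If it waits at $w=u_i$, then $L_0(v)$ consists of $u_1,\dots,u_i$,
followed by $d-i$ other nodes taken from the $d$ immediate predecessors
of $v$ in the queue. We set $R(v)=(2+\eta)\dist(v,w)$.
\end{itemize}

\begin{lemma}
\label{lem:quality}
The list $L_0(v)$ is a $(2+\eta)$-list, and $R(v)\le(2+\eta)\rho_d(v)$.
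If $R(v)$ is finite, then $L_0(v)$ consists of $d$ nodes of $B(v,R(v))$.
\end{lemma}
\begin{proof}
Dijkstra's algorithm gives $\dist(v,u_j)=\rho_j(v)$ for $j\le i$. This
covers finished searches. Let the search wait at $w$, and put
$t=\dist(v,w)=\rho_i(v)$. The $d$ predecessors are distinct and differ
from $v$, so at least $d-i$ of them are unsettled. Each is within
distance $(1+\eta)t$ of $w$, and hence within distance $(2+\eta)t$ of $v$.
Since $t\le\rho_j(v)$ for all $j\ge i$, the claims follow.
\end{proof}

\subsection{The update algorithm}

\begin{theorem}
\label{thm:queues}
All lists $L_0(v)$ and radii $R(v)$ can be maintained deterministically
in $O(d^4J)$ worst-case time per update, plus $O(\log n)$ time for
weighted graphs. An update changes them for $O(d^3J)$ nodes.
\end{theorem}
\begin{proof}
We preserve two invariants. First, the stored steps of each search are
valid Dijkstra steps in the current graph. Second, the members of a queue
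that have passed its node are exactly the first $d$ members, or all of
them if there are fewer. Inserting or deleting an isolated node affects
no other search. Suppose that an edge $wy$ is inserted or deleted.

{\em Cancel} every search that has passed $w$ or $y$. There are at most
$2(dJ+1)$ of them. Apart from $w$ and $y$ themselves, their sources are
found at the fronts of the queues of these two nodes. The steps of a
search depend only on the edges incident to nodes that it has passed.
Hence all other searches remain valid, including those that wait at $w$
or $y$.

{\em Remove} the cancelled searches from all their queues. This takes
$O(d^2J)$ removals. A removal promotes at most one waiting search into
the first $d$ positions. It changes the $d$ immediate predecessors only
for the $d$ members that follow the removed one. We record these members
and the promoted search in $O(d)$ time.

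After all removals, {\em run} each cancelled search from its source, and
resume each promoted search that was not cancelled, until it finishes or
waits. These runs only append to queues. Appending changes neither the
position nor the predecessors of an existing member. Thus no further
search is disturbed, and both invariants hold again. Finally, rebuild
$L_0$ and $R$ for the $O(d^3J)$ searches that were run or recorded, in
$O(d)$ time each.

It remains to bound the cost of the $O(d^2J)$ runs. Keep the adjacency
lists sorted by length, which takes $O(\log n)$ time per update for
weighted graphs. During a run, keep for each passed node a pointer to its
first edge with an unsettled end. These pointers are rebuilt when a
search resumes. There are at most $d$ pointers, each advances at most $d$
times, and each step compares at most $d$ edges. So a run takes $O(d^2)$
time.
\end{proof}

\begin{corollary}
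\label{cor:weighted}
On undirected graphs with lengths in $[1,W]$, a $(2+\eta)$-embedding and
its exact regression solution can be maintained deterministically in
$O(d^5\eta^{-1}\log(dW)+\log n)$ worst-case update time. On unweighted
graphs, stretch $2$ takes $O(d^6)$ time.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:quality} and Theorem~\ref{thm:queues} with
Lemma~\ref{lem:normal} for $K=O(d^3J)$.
\end{proof}

\section{Dynamic graph regression using cyclic search}
\label{sec:cyclic}

We return to unweighted graphs and reduce the stretch to $1+\eta$, for
any $0\le\eta\le1$. In the background, we maintain the lists $L_0$ and
radii $R$ of Section~\ref{sec:queues} with stretch $2$ and $J=d$. Write
$\Phi=\Phi(d,\eta)$.

Each adjacency list is stored as a cycle, in an arbitrary order, and the
two entries of an edge point to each other. This is in the spirit of the
standard reduction that replaces a node of high degree by a cycle. It
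makes searches that enter a node through different edges break their
ties differently.

The list $L(v)$ is produced by a breadth-first search from $v$, which we
call a {\em cyclic search}. It processes the discovered nodes in order of
discovery, starting with $v$, until it stops or runs out of nodes. A node
$w$ is processed as follows.
\begin{enumerate}
\item Scan the cycle of $w$ once, starting at the entry of the node from
which $w$ was discovered. For $w=v$, start at a designated entry. Append
each newly discovered node to $L(v)$. Stop the search as soon as $L(v)$
has $d$ nodes.
\item If the search has not stopped, {\em consult} $w$: if
$R(w)\le\eta\dist(v,w)$, fill up $L(v)$ with unlisted nodes of
$(\{w\}\cup L_0(w))\setminus\{v\}$, and stop.
\end{enumerate}
If the search stops in neither step, it {\em clears} $w$. For $\eta=0$ the
test in step~2 always fails, so we omit this step and the background
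structure.

\begin{lemma}
\label{lem:valid}
The list $L(v)$ is a $(1+\eta)$-list. Each scan reads at most $d$
entries, and the search takes $O(d^2)$ time.
\end{lemma}
\begin{proof}
Step~1 lists nearest nodes in order of distance. Suppose that step~2
stops the search at $w$, and let $t=\dist(v,w)$. Then $t\ge1$ and $w$ is
already listed, so $\rho_j(v)\ge t$ for every unfilled position $j$. By
Lemma~\ref{lem:quality}, the set $\{w\}\cup L_0(w)$ contains at least $d$
nodes other than $v$. All are within distance $t+R(w)\le(1+\eta)t$ of
$v$. So the list can be filled as required.

At most $d+1$ nodes are ever discovered, including $v$. The entries read
at $w$ name distinct discovered nodes other than $w$. This gives the
remaining claims.
\end{proof}

\subsection{The load of an edge}

\begin{lemma}
\label{lem:load}
Let $P=d^7\Phi$ if $\eta>0$, and $P=d^4\Phi$ if $\eta=0$. Each adjacency
entry is read by at most $dP+1$ searches. Each node is consulted by at
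most $dP+1$ searches.
\end{lemma}
\begin{proof}
We first show that at most $P$ searches clear a given node $w$. Suppose
that the search of $v\ne w$ clears $w$, and put $t=\dist(v,w)$. At that
moment it has discovered all of $B(v,t)\cup B(w,1)$, and it has listed
fewer than $d$ nodes. Hence both balls have at most $d$ nodes, and $t<d$.
If $\eta>0$, the failed test gives $2\rho_d(w)\ge R(w)>\eta t$. Therefore,
in all cases,
\[
|B(w,s)|\le d\qquad\text{for }s=\max\{1,\lfloor\eta t/2\rfloor\}\le t.
\]
By Lemma~\ref{lem:count}, each value of $t$ accounts for at most
$d^3F_\ell$ such searches, where
$\ell=\lfloor\log t\rfloor-\lfloor\log s\rfloor$. If $\eta=0$, then
$F_\ell\le\Phi$. Otherwise $s\ge\eta t/4$, so $\ell\le\log(1/\eta)+3$, and
Lemma~\ref{lem:phi} gives $F_\ell\le d^3\Phi$. Summing over $1\le t<d$ and
adding the search of $w$, we get at most $P$ searches.

Now fix an entry in the cycle of $w$. A scan that reads it starts at this
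entry or at one of the $d-1$ preceding entries. A search from $v\ne w$
that starts its scan at the entry of a neighbor $y$ has already cleared
$y$. Thus at most $dP+1$ searches read the entry. A search that consults
$w$ has read all the entries of $w$. If there are none, it is the search
of $w$ itself. The second claim follows.
\end{proof}

\subsection{The update algorithm}

\begin{theorem}
\label{thm:cyclic}
The lists $L(v)$ can be maintained deterministically in $O(d^{14}\Phi)$
worst-case time per update, and an update changes $O(d^{12}\Phi)$ of
them. For $\eta=0$, these bounds are $O(d^7\Phi)$ and $O(d^5\Phi)$.
\end{theorem}
\begin{proof}
Register each search at the entries it reads and at the nodes it
consults. With doubly linked lists, all the registrations of one search
can be created or removed in $O(d^2)$ time.

Isolated nodes again affect no other search. An update of the edge $wy$
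changes the cycles of $w$ and $y$. In each, it inserts or deletes one
entry and changes the successor of at most one other entry. By
Theorem~\ref{thm:queues}, it also changes $L_0$ or $R$ at $O(d^4)$ nodes,
in $O(d^5)$ time. We repeat the searches of $w$ and $y$, and all searches
registered at a changed entry or a changed node. Every other search would
read the same data as before, so its result and its registrations stand.

Lemma~\ref{lem:load}, applied to the state before the update, shows that
$O(d^5P)$ searches are repeated. For $\eta=0$ there is no background
structure, and the number is $O(dP)$. Each costs $O(d^2)$ time by
Lemma~\ref{lem:valid}.
\end{proof}

\begin{corollary}
\label{cor:main}
Let $d\ge2$ and $0\le\eta\le1$. On undirected unweighted graphs, a
$(1+\eta)$-embedding and its exact regression solution can be maintained
deterministically in $O(d^{14}\Phi(d,\eta))$ worst-case update time. For
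exact neighborhoods, the time is $O(d^7\Phi(d,0))$. Pre-processing takes
$O(|E(G)|+nd^2+d^3)$ time.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:normal} to the rows changed in
Theorem~\ref{thm:cyclic}. Pre-processing runs at most two searches per
node, and then forms and solves the normal equations.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Fix any constant $\alpha\ge1$. An {\em approximate regression algorithm}
for stretch $\sigma$ outputs a vector $\bx$ after each update. For every
fixed update sequence and every update in it, with probability at least
$2/3$ there must be {\em some} $\sigma$-embedding $\bM$ of the current
graph with
\begin{equation}
\label{eq:approx}
\|\bM\bx-\bb\|_2\le\alpha\min_{\bx'}\|\bM\bx'-\bb\|_2 .
\end{equation}
The algorithm need not store $\bM$. It is {\em black-box} if it works for
every feature map and accesses the map only by evaluating it.

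\subsection{Unconditional bounds}

\begin{lemma}
\label{lem:fresh}
Let a graph contain a node $o$ and a set $X$ of $N$ nodes with this
property: when a new node $z$ is attached by an edge $oz$ of length $1$,
every $\sigma$-list of every $v\in X$ contains $z$. Then explicitly
storing $\sigma$-lists takes $\Omega(N)$ amortized update time. Every
black-box approximate regression algorithm for stretch $\sigma$ takes
$\Omega(N)$ expected amortized update time.
\end{lemma}
\begin{proof}
In round $\tau=1,2,\dots$, insert a new node $z_\tau$, attach it to $o$,
detach it, and delete it. These four updates change at least $N$ lists.
This proves the first claim.

For the second, add an isolated node with measured value $1$, whose row
is always the unit vector $\mathbf e_1$. All other measured values are
$0$. Let $\phi_0$ make all other rows zero. For $v\in X$, let
$\phi_{v,\tau}$ differ from $\phi_0$ only in that
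$\phi_{v,\tau}(v,L)=2\alpha\mathbf e_1$ whenever
$L\cap\{z_1,z_2,\dots\}=\{z_\tau\}$.

Consider the output just after $z_\tau$ is attached. Under $\phi_0$ the
optimum is $0$, so~\eqref{eq:approx} forces $\bx_1=1$. Under
$\phi_{v,\tau}$ the optimum is at most $1$, while $\bx_1=1$ has cost
$2\alpha$. So~\eqref{eq:approx} forces $\bx_1\ne1$. With the same random
bits, the two executions agree until they evaluate an argument on which
the maps differ. Hence the execution under $\phi_0$ evaluates such an
argument with probability at least $1/3$. These sets of arguments are
disjoint for different pairs $(v,\tau)$. Thus, for every $\tau$, at least
$N\tau/3$ evaluations are made in expectation by the end of round $\tau$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $d\ge2$. Algorithms that explicitly store $\sigma$-lists, and
black-box approximate regression algorithms for stretch $\sigma$, need
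the following expected amortized update time.
\begin{enumerate}
\item $\Omega(d^{-7}\Phi(d,\eta))$ on undirected unweighted graphs, for
$\sigma=1+\eta$ and $0\le\eta\le1$.
\item $\Omega(n)$ on undirected graphs with lengths in $\{1,W\}$, for
$\sigma<2W/(W+1)$.
\item $\Omega(n)$ on directed unweighted graphs, for every $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we apply Lemma~\ref{lem:fresh}.

(1) Let $\ell^*$ attain the maximum in~\eqref{eq:phi}. If $\ell^*\le3$,
then $\Phi(d,\eta)\le d^3$ and the claim is trivial. Otherwise
$F_{\ell^*}\ge F_{\ell^*-1}$, so Lemma~\ref{lem:phi} gives
$\ell^*2^{\ell^*-1}\le d$. Put $\ell=\ell^*-3$ and
$k=\lfloor d/(\ell2^{\ell+2})\rfloor$. Then $k\ge1$, and hence
$k\ge d/(\ell2^{\ell+3})$.

In $T(\ell,k)$ we have $m\le d$ and $h<2^{\ell^*}\le1/\eta$. By
Lemmas~\ref{lem:tree} and~\ref{lem:rigid}, every $(1+\eta)$-list of every
leaf contains the root. Let the root play the role of $z$, let $o$ be its
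only child, and let $X$ be the set of leaves. Since $2^\ell\le d$,
\[
|X|=k^\ell2^{\ell(\ell-1)/2}\ge16^{-\ell}F_\ell
\ge d^{-4}F_\ell\ge d^{-7}F_{\ell^*}.
\]

(2) Take a star with center $o$, leaf set $X$ and edges of length $W$.
From a leaf, $o$ has distance $W$ and $z$ has distance $W+1$. All other
nodes have distance $2W>\sigma(W+1)$. Lemma~\ref{lem:rigid} applies with
$r=W+1$.

(3) Direct the edges of a star toward $o$, and direct the new edge from
$o$ to $z$. A leaf reaches only $o$ and $z$, so it must list both.
\end{proof}

\subsection{Bounds for the attribute map}

For a specific feature map, an algorithm might handle many changed rows
at once without visiting them. We give evidence that this cannot improve
the exponents asymptotically, even for the attribute map.

The {\em online matrix-vector} (OMv) conjecture states that a
$g\times g$ Boolean matrix cannot be multiplied by $g$ vectors, arriving
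online, in total time $O(g^{3-\delta})$ with error probability at most
$1/3$, for any $\delta>0$. Henzinger et al.~\cite{omv} proved that it
implies the following statement. After polynomial-time pre-processing of
a $g\times g$ Boolean matrix $\mathbf A$, one cannot compute the Boolean
products $\mathbf p^*\mathbf A\mathbf q$ for $g$ online pairs
$(\mathbf p,\mathbf q)$ in total time $O(g^{3-\delta})$ with error
probability at most $1/3$. Several other fine-grained hypotheses were
announced to be false in 2026 (see~\cite{chukhin}). We know of no
refutation of this one, and only Theorem~\ref{thm:omv} uses it.

\begin{lemma}
\label{lem:test}
Let some nodes of $G$ be marked, and let $0\le\theta<d$. We can add
$O(d^2)$ nodes in fixed separate components, and choose integer
attributes and measured values of size $d^{O(1)}$, so that the following
holds for the attribute map. If $\bx$ and $\bM$
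satisfy~\eqref{eq:approx}, then $\bx$ reveals whether one of the lists
defining $\bM$ has a marked node at a position greater than $\theta$.
\end{lemma}
\begin{proof}
For $i=1,\dots,d$, add a star on $i+1$ nodes, with arcs in both
directions if $G$ is directed. Give its nodes attribute $1$ and measured
value $\max\{0,i-\theta\}$. Whatever lists are chosen, their rows consist
of $i$ ones followed by zeros. The only vector that fits all these rows
exactly is $\bx^\circ$, which consists of $\theta$ zeros followed by ones.

Give the nodes of $G$ measured value $0$. Give marked nodes an attribute
$K>\alpha\|\bb\|_2$, and unmarked nodes attribute $0$. If no marked node
occurs after position $\theta$, then $\bx^\circ$ has cost $0$, and so
$\bx=\bx^\circ$. Otherwise $\bx^\circ$ has cost at least $K$, while the
zero vector has cost $\|\bb\|_2$. Then $\bx\ne\bx^\circ$.
\end{proof}

\begin{theorem}
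\label{thm:omv}
Assume the OMv conjecture, and fix $\delta>0$. For the attribute map, no
approximate regression algorithm with polynomial pre-processing has any
of the following amortized update times.
\begin{enumerate}
\item $d^{(1/2-\delta)\log d}\,n^{o(1)}$ for stretch $1$, on undirected
unweighted graphs.
\item $d^{\lfloor\log(1/\eta)\rfloor-2-\delta}\,n^{o(1)}$ for stretch
$1+\eta$, on the same graphs, where $\eta\in(0,1/8]$ is fixed.
\item $O(n^{1/2-\delta})$ for $d=4$ and any stretch, on directed graphs.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we build from $\mathbf A$ a graph of size polynomial in $g$,
with one switchable edge for each entry of $\mathbf p$ and $\mathbf q$.
The edge is present when the entry is $1$. For every choice of lists, a
marked node will occur after position $\theta$ if and only if
$\mathbf p^*\mathbf A\mathbf q=1$. By Lemma~\ref{lem:test}, at most $2g$
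updates then answer one pair. A majority vote over $O(\log g)$ independent
copies controls the error. So update time $g^{1-\Omega(1)}$ contradicts
the conjecture.

{\em Construction for (1) and (2).} Take a tree $T(\ell,k)$ with at least
$g$ leaves and with $\eta h<1$, where $\eta=0$ in case~(1). Keep only $g$
leaves and their ancestors, and number these leaves. Make one copy of this
tree for each row and each column of $\mathbf A$. Identify all the roots
into a node $z$, the only marked node. Whenever $\mathbf A[i,j]=1$,
identify leaf $j$ of row copy $i$ with leaf $i$ of column copy $j$.

Let $\mu=2m+2$, with $m$ as in Lemma~\ref{lem:tree}. For each copy, create
a star with $\mu$ leaves, which we call {\em padding nodes}. The
switchable edge of the copy joins its node of depth $3$ to the center of
its star. Set $d=3\mu$ and $\theta=2\mu$.

{\em The position of $z$.} For $u\ne z$ in the component of $z$, let
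$C(u)=B(u,\dist(u,z))$. The distance from a tree node to $z$ is its depth.
All distances to $z$ are at most $h$, since $h\ge7$. There are three kinds
of nodes.
\begin{itemize}
\item Let $v$ have depth $h$. It lies in at most two copies. A path can
leave a copy and its star only through $z$ or through a leaf of the copy.
By Lemma~\ref{lem:tree}, $C(v)$ therefore stays within the copies
containing $v$ and their stars. It has at most $2m+2=\mu$ nodes that are
not padding. Each attached star of these copies adds $\mu$ padding nodes,
at distance $h-1$ from $v$.
\item Let $u$ be a tree node of depth $j<h$. It has a descendant $v$ of
depth $h$, and $C(u)\subseteq C(v)$. A path from $u$ to the padding of
another copy goes through $z$ or through a node of depth $h$. Its length
is greater than $j$ in the first case, and at least $h>j$ in the second.
Hence $|C(u)|\le2\mu$.
\item Let $u$ lie in a star attached to the depth-$3$ node $o$. Then
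$C(u)\subseteq C(o)$, so $|C(u)|\le2\mu$.
\end{itemize}
If $\mathbf p^*\mathbf A\mathbf q=0$, no node of depth $h$ lies in two
copies with attached stars. Then every $C(u)$ has at most $2\mu$ nodes. By
Lemma~\ref{lem:rigid}, $z$ never occurs after position $\theta$. If
$\mathbf p^*\mathbf A\mathbf q=1$, such a node $v$ exists. It has
$|C(v)|\le d$, and $2\mu$ padding nodes are closer to it than $z$ is.
Lemma~\ref{lem:rigid}, with $r=h-1$ and with $r=h$, shows that $v$ lists
$z$ after position $\theta$.

{\em Parameters.} For (1), take $k=1$ and the least $\ell$ with
$2^{\ell(\ell-1)/2}\ge g$. Then $\log d=(1+o(1))\sqrt{2\log g}$, that is,
$g=d^{(1/2+o(1))\log d}$. For (2), take
$\ell=\lfloor\log(1/\eta)\rfloor-2$ and $k=\lceil g^{1/\ell}\rceil$. Then
$\eta h<1$ and $g=\Theta(d^\ell)$. In both cases the stated update time is
$g^{1-\Omega(1)}$.

{\em Construction for (3).} For each row and each column, create a marked
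node with a switchable arc to a second marked node of its own. Whenever
$\mathbf A[i,j]=1$, create a node with arcs to the first nodes of row $i$
and column $j$. Some node reaches four other nodes exactly when
$\mathbf p^*\mathbf A\mathbf q=1$, and these four are marked. Take $d=4$
and $\theta=3$. Since $n=O(g^2)$, the claim follows.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\begin{itemize}
\item {\em The range of sublinear time.} Fix $0<\delta<1$. If
$\log d\le(1-\delta)\sqrt{2\log n}$, Corollary~\ref{cor:main} maintains
exact neighborhoods in time at most $n^{(1-\delta)^2+o(1)}$. On the other
hand, $T(\ell,1)$ has $N=2^{\ell(\ell-1)/2}$ leaves and $n\le2^{\ell+2}N$
nodes. Lemma~\ref{lem:fresh} applies to it for every
$d\ge\ell2^{\ell+2}=2^{(1+o(1))\sqrt{2\log n}}$, and gives the bound
$n^{1-o(1)}$. So the threshold stated in the introduction is sharp for the
algorithms covered by Theorem~\ref{thm:lower}.

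\item {\em Choosing between the algorithms.} The queue algorithm is the
simpler one, and it allows edge lengths. Cyclic search goes below stretch
$2$ on unweighted graphs. For fixed $\eta$, each halving of $\eta$ costs one
more factor of $d$, and Theorem~\ref{thm:lower} shows that this rate is
optimal. Both algorithms are deterministic, so updates may depend on
earlier outputs. Both also maintain any sum, over the nodes, of a function
of their lists. An example is the leave-one-out error of nearest neighbor
prediction with fixed labels.

\item {\em Scope.} The algorithms choose the lists themselves, and the
regression is exact for the chosen embedding. For stretch above $1$, we do
not claim that its solution is close to the solution for exact
neighborhoods. Measured values may change, at cost $O(d^3)$ by
Lemma~\ref{lem:normal}. The attribute of a node is fixed when the node is
inserted.
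\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

Maintaining $d$-nearest neighborhoods of stretch $1+\eta$ in an undirected
unweighted graph, together with a regression on them, costs
$\Phi(d,\eta)\,d^{\pm O(1)}$ time per update. This is polynomial in $d$ for
each fixed $\eta>0$, and $d^{(1/2+o(1))\log d}$ for $\eta=0$. With edge
lengths the critical stretch is $2$, and in directed graphs no stretch
allows the lists to be updated in sublinear time. The exact polynomial
factors remain open.

\end{document}
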